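# A Square-Root Law for Approximated Consistency and Search under Randomly Perturbed Profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximated consistency lets a solver choose how accurately an optimization constraint is filtered. We determine how much search a given accuracy can leave when the feasible set is arbitrary and the profits are independent random numbers in $[0,1]$ with densities at most $\phi$. For $n$ binary variables, filtering with additive error $\delta$ yields a provably optimal solution after an expected number of $\exp(2\sqrt{2n\phi\delta})$ filter calls, up to polynomial factors. The proof rests on a sharp inequality for the expected number of near-optimal solutions.

We derive two consequences in the same model. First, if feasibility can be tested in polynomial time, any $(1-\epsilon)$-approximation algorithm can be turned into an exact one at an expected overhead of $\exp(2n\sqrt{2\epsilon\phi})$, again up to polynomial factors. Second, the optimum under $d$ Knapsack Constraints with adversarial weights can be found in expected time $2^{O(\sqrt{nd\phi})}$ times a polynomial. For $d\phi\le n$, the order of this exponent is optimal for every fixed $d\ge2$ under the randomized Exponential Time Hypothesis, and for growing $d$ under its gap version.

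**Keywords:** optimization constraints, approximated consistency, inference and search, smoothed analysis, approximation algorithms

## 1 Introduction

Generalized arc-consistency (GAC) is NP-hard to achieve for many constraints that involve an objective function. For this reason, Sellmann [20] introduced $\epsilon$-GAC. Given a bound $B$ to be exceeded, a value must be removed only if none of its supports has profit above $B-\epsilon P^*$, where $P^*$ is the optimum. He achieved $\epsilon$-GAC for Knapsack Constraints in time $O(n\log n+n/\epsilon^2)$ and suggested that varying $\epsilon$ could shed light on the trade-off between inference and search.

Much has since been learned about the inference side of this trade-off. The filter has been evaluated experimentally [21], and the underlying approximation schemes have become considerably faster [5, 6, 15]. On the search side, we know of no result that converts the accuracy of a filter into a bound on the tree size for general constraints. In the worst case there is no useful bound, because exponentially many solutions may differ in profit by less than the filter can detect. Such near-ties depend on precisely chosen numbers. We therefore let an adversary choose the constraint, but not the precise profits.

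**Definition 1.** Let $X_1,\dots,X_n$ be variables with domains $D_i=\{0,\dots,u_i\}$, $u_i\ge1$. Put $D:=D_1\times\dots\times D_n$ and $U:=\sum_iu_i$, so that $U=n$ for binary variables. Fix any function $g:D\to\mathbb R\cup\{-\infty\}$ that is finite somewhere.

- The profits $p_1,\dots,p_n\in[0,1]$ are *$\phi$-perturbed* if they are drawn independently, after $g$ has been fixed, from arbitrary densities bounded by $\phi$.
- The objective is $P(x):=g(x)+p^Tx$, and $P^*:=\max_{x\in D}P(x)$.
- A vector $x\in D$ is *$\delta$-optimal* if $P(x)\ge P^*-\delta$. The number of such vectors is $N(\delta)$.

An ordinary maximization constraint with feasible set $S\neq\emptyset$ has $g=0$ on $S$ and $g=-\infty$ elsewhere. We call this a *hard* constraint. Other functions $g$ are needed in Sections 4.3 and 5.

For binary variables and $\phi$-perturbed profits, we prove the following.

1. For every $g$,
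$$\mathbb E\,N(\delta)\le\sum_{k=0}^n\binom nk\frac{(2\phi\delta)^k}{k!}\le e^{2\sqrt{2n\phi\delta}}.$$
The first inequality can hold with equality whenever $2\phi\delta\le1$ (Theorems 1 and 3).
2. Up to polynomial factors, the same quantity bounds the search that a filter with error $\delta$ leaves, under every branching rule (Theorem 2). For general $g$ and $\phi\delta\le n$, no always-correct algorithm that treats filter and objective as black boxes improves the order of the exponent (Theorem 3).
3. For a hard constraint with a feasibility test, every approximation algorithm provides such a filter (Theorem 4). In particular, a polynomial time approximation scheme and a polynomial time feasibility test give exact solutions in subexponential expected time for every fixed $\phi$.
4. For $d\ge2$ Knapsack Constraints and $d\phi\le n$, the complexity of exact optimization is $2^{\Theta(\sqrt{nd\phi})}$, up to polynomial factors (Theorems 5 and 6). The lower bound assumes the randomized Exponential Time Hypothesis for fixed $d$ and its gap version otherwise. It also requires $d$ and $\phi$ to be mildly regular functions of $n$.

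Section 2 reviews earlier work and two classical tools. Section 3 fixes our notions of filtering and search, and Section 4 proves the square-root law. Sections 5 and 6 apply it to approximation algorithms and to Knapsack Constraints.

## 2 Optimization with Perturbed Profits

The model of $\phi$-perturbed coefficients is due to Beier and Vöcking. They solved the Knapsack Problem with one constraint in expected polynomial time [2]. For arbitrary binary feasible sets, they proved $\Pr[N(\delta)\ge2]\le2n\phi\delta$ [3], a continuous form of the isolation lemma [16]. Röglin and Teng [19] extended this estimate to any constant number of near-optimal solutions. They concluded that a pseudo-polynomial algorithm gives expected polynomial time. These results concern errors $\delta$ below $1/(n\phi)$. The error of a linear programming bound, or of an approximation with constant $\epsilon$, is usually far larger.

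Large errors have been studied for linear programming bounds on random integer programs, by Dey, Dubey and Molinaro [7] and by Borst, Dadush, Huiberts and Tiwari [4]. The latter work is closest to ours. It considers $d$ constraints whose columns, together with the profits, are independent and log-concave with identity covariance. For integrality gap $\delta$, it obtains branch-and-bound trees of size $n^{O(d)}e^{2\sqrt{2n\delta}}$. The proof uses reduced costs to pass to the unconstrained cube, where the sum in our first result already appears. We show that this sum bounds every feasible set. We need neither random constraints nor linear programming, and the factor $n^{O(d)}$ disappears.

In a different setting, Applebaum [1] used the scarcity of almost-satisfying assignments to relate exact and approximate satisfiability. There, scarcity is an assumption on the formula, whereas for us it follows from the perturbation.

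We use two known facts. A family $\mathcal A$ of binary vectors *shatters* a set $T$ of positions if every 0-1 pattern on $T$ occurs in some member of $\mathcal A$.

**Lemma 1 (Pajor [17]).** *A nonempty family $\mathcal A$ shatters at least $|\mathcal A|$ sets.*

*Proof.* A single vector shatters $\emptyset$. Otherwise, split $\mathcal A$ into nonempty parts $\mathcal A_0,\mathcal A_1$ according to some position $i$. A set shattered by either part avoids $i$ and is shattered by $\mathcal A$. If both parts shatter $T$, then $\mathcal A$ also shatters $T\cup\{i\}$. The claim follows by induction. □

**Lemma 2.** *If $K\subseteq\mathbb R^k$ is closed and has $\ell_1$-diameter at most $2\delta$, then $\operatorname{vol}(K)\le(2\delta)^k/k!$.*

*Proof.* The set $K-K$ lies in the $\ell_1$-ball of radius $2\delta$, whose volume is $(4\delta)^k/k!$. The Brunn–Minkowski inequality [10] gives $2^k\operatorname{vol}(K)\le\operatorname{vol}(K-K)$. □

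## 3 Approximated Consistency and Search

We need only two properties of a filtering algorithm.

**Definition 2.** A *filter of accuracy* $\delta>0$ receives domains $D'=D'_1\times\dots\times D'_n\subseteq D$ and a bound $B$. It either fails or returns nonempty subdomains, subject to the following conditions.

- **Correctness:** If $x\in D'$ and $P(x)>B$, the filter does not fail and retains $x$.
- **Accuracy:** If $P(x)\le B-\delta$ for all $x\in D'$, the filter fails.

A hard constraint has $P^*\le U$. Hence any $\epsilon$-GAC algorithm in the sense of [20] is a filter of accuracy $\epsilon U$.

By a *search* we mean the usual backtracking procedure. At every node, we call the filter and backtrack if it fails. If all returned domains are singletons, we evaluate the solution. Otherwise, we split one domain into two nonempty parts and recurse. The variable, the split, and the order of the nodes may be chosen in any way.

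## 4 The Square-Root Law

### 4.1 Counting Near-Optimal Solutions

The events that different solutions are $\delta$-optimal depend on each other in a way that the adversary controls. We therefore count the sets that these solutions shatter. Shattering turns out to confine the profits to a region whose volume can be bounded without knowing the constraint. Define
$$\Lambda(\delta):=\sum_{T\subseteq\{1,\dots,n\}}\Big(\prod_{i\in T}u_i\Big)\frac{(2\phi\delta)^{|T|}}{|T|!}.$$

**Theorem 1.** *For every $g$, all $\phi$-perturbed profits, and all $\delta\ge0$,*
$$\mathbb E\,N(\delta)\le\Lambda(\delta)\le e^{2\sqrt{2U\phi\delta}}.$$

*Proof.* Encode $x\in D$ by $U$ bits, where bit $(i,t)$, for $1\le t\le u_i$, records whether $x_i\ge t$. The encoding is injective. By Lemma 1, $N(\delta)$ is at most the number of bit sets shattered by the $\delta$-optimal vectors.

No shattered set contains two bits of the same variable, because the bit with the larger threshold implies the other. Every candidate is thus given by a set $T$ of variables and one threshold $t_i$ for each $i\in T$.

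Fix a candidate with $k:=|T|\ge1$, and condition on the profits outside $T$. Let $K\subseteq\mathbb R^T$ be the set of values of the remaining profits for which the candidate is shattered. It is a finite union of closed polyhedra.

- **Diameter:** Take two profit vectors $p,p'$ that have the fixed values outside $T$ and whose $T$-parts lie in $K$. Put $\Delta:=p'-p$, and write $P,P'$ for the two objectives.

  Since the candidate is shattered under $p$, some $x$ is $\delta$-optimal for $P$ and satisfies, for all $i\in T$,
  $$x_i\ge t_i\iff\Delta_i>0.$$
  Since it is shattered under $p'$, some $x'$ is $\delta$-optimal for $P'$ and shows the opposite pattern on $T$. Then $\Delta_i(x_i-x'_i)\ge|\Delta_i|$ for all $i$. Therefore,
  $$\|\Delta\|_1\le\Delta^T(x-x')=\big(P'(x)-P'(x')\big)+\big(P(x')-P(x)\big)\le2\delta.$$

- **Probability:** The profits in $T$ have joint density at most $\phi^k$. By Lemma 2, the candidate is shattered with probability at most $(2\phi\delta)^k/k!$.

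Summing over all candidates, including the empty one, gives $\mathbb E\,N(\delta)\le\Lambda(\delta)$. Since $\sum_{|T|=k}\prod_{i\in T}u_i\le U^k/k!$, we also have
$$\Lambda(\delta)\le\sum_{k\ge0}\frac{(2U\phi\delta)^k}{(k!)^2}\le\Big(\sum_{k\ge0}\frac{(2U\phi\delta)^{k/2}}{k!}\Big)^2=e^{2\sqrt{2U\phi\delta}}.\qquad\square$$

As an example, take three items of weight 1, capacity 2, profits $(0.6,0.5,0.4)$, and $\delta=0.25$. The $\delta$-optimal solutions are $110$, $101$ and $011$. They shatter the empty set and the three singletons. They shatter no pair, because the pattern $00$ never occurs. The proof thus charges three solutions to four shattered sets.

### 4.2 The Size of the Search Tree

Once the bound $B$ is close to $P^*$, every node that survives the filter contains a near-optimal solution. We must only avoid searching with a poor bound. Algorithm 1 does this by approaching $P^*$ from above. It assumes $0\le P^*\le U$, which holds for all hard constraints.

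> 1: Set $L:=0$ and $H:=U$.
>
> 2: While $H-L>\delta$, call the filter on $D$ with $B:=(L+H)/2$. If it fails, set $H:=B$. Otherwise, set $L:=B$.
>
> 3: For $j=1,2,\dots$, run a complete search with the fixed bound $B:=H-j\delta/U$. If this search meets a solution with profit above $B$, return the best solution that it meets.

**Algorithm 1:** Exact Optimization with a Filter of Accuracy $\delta$

**Theorem 2.** *Let the profits be $\phi$-perturbed, and let the filter have accuracy $\delta$.*

1. *Fix $\theta\ge0$. A search whose bound is always at least $P^*-\theta$ has at most $2U\,N(\delta+\theta)+1$ nodes. The expectation of this quantity is at most $2U\Lambda(\delta+\theta)+1$.*
2. *If $0\le P^*\le U$ for all profits, Algorithm 1 always returns an optimal solution. Its expected number of filter calls is*
$$O\big(U^2\Lambda(\delta)+\log(2+U/\delta)\big).$$

*Proof.*

- **Tree size:** By accuracy, the input domains of every inner node contain a vector of profit above $B-\delta\ge P^*-\theta-\delta$. Nodes of equal depth have disjoint sets of vectors, and inner nodes have depth at most $U-1$. Hence there are at most $U\,N(\delta+\theta)$ inner nodes, each with two children. Theorem 1 gives the expectation.

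- **Correctness:** Step 2 maintains $L-\delta<P^*\le H$. Afterwards, $P^*>H-2\delta$. In step 3, the rounds with $B\ge P^*$ return nothing. The first round with $B<P^*$ has $j\le2U$. In this round, the filter retains every optimal solution until it reaches a leaf.

- **Number of calls:** All rounds that are executed have $B\ge P^*-\delta/U$, so part 1 applies with $\theta=\delta/U$. Now $\Lambda$ is a polynomial of degree $n\le U$ with nonnegative coefficients. Thus
$$\Lambda(\delta+\delta/U)\le(1+1/U)^U\Lambda(\delta)\le e\,\Lambda(\delta).\tag{1}$$
Summing over at most $2U$ rounds and adding step 2 completes the proof. □

For binary variables, an $\epsilon$-GAC algorithm for the whole feasible set therefore leaves an expected search of size at most
$$\operatorname{poly}(n)\cdot e^{2n\sqrt{2\epsilon\phi}}.$$
Dividing $\epsilon$ by four halves the exponent. The bound is polynomial once $\epsilon\le(\log n)^2/(n^2\phi)$.

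Regarding the time complexity, we adopt the convention of [3] that algorithms read the binary digits of the profits on demand. This costs only a polynomial factor, for two reasons.

First, the filter may work with profits truncated to $O(\log(2+U/\delta))$ digits, so that no solution loses more than $\delta/U$. If we also lower $B$ by $\delta/U$, we obtain a filter of accuracy $\delta+\delta/U$ for the true profits. By (1), this changes our bounds by a constant factor.

Second, in Sections 5 and 6 the leaves only compare values $p^Tx$ with each other and with bounds $B$ from a fixed set of size $\operatorname{poly}(U,1/\delta)$. A comparison that involves the profits remains undecided after $\ell$ digits with probability $O(\phi U2^{-\ell})$. Hence $O(U+\log(2+\phi/\delta))+t$ digits decide all comparisons, except with probability $4^{-U}2^{-t}$. As no tree has more than $2^{U+1}$ nodes, the exceptional cases contribute only a polynomial amount to the expected time.

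### 4.3 Optimality of the Bound

Consider an algorithm that knows $p$ but accesses $g$ only by calling the filter and by evaluating $P$ at single vectors. We call it a *black-box algorithm* if it always returns an optimum, for every $g$ and every filter of accuracy $\delta$. It may be randomized, and it need not build a tree.

**Theorem 3.** *For all $n$ and $\phi\ge1$, there are a function $g$ on $n$ binary variables and $\phi$-perturbed profits such that:*

1. *$\mathbb E\,N(\delta)=\Lambda(\delta)$ for $0<\delta\le1/(2\phi)$;*
2. *$\mathbb E\,N(\delta)\ge2^{\lfloor\sqrt{n\phi\delta}\rfloor-1}$ for $0<\delta\le n/\phi$;*
3. *for every $\delta>0$, some filter of accuracy $\delta$ forces every black-box algorithm to make at least $\mathbb E\,N(\delta)-1$ evaluations in expectation.*

*Proof.* Let $p_i$ be uniform on $[0,1/\phi]$, and let $g(x):=-\sum_ix_i/(2\phi)$. The optimum sets $x_i=1$ exactly when $p_i>1/(2\phi)$. Changing variable $i$ loses $r_i:=|p_i-1/(2\phi)|$. These losses are independent and uniform on $[0,1/(2\phi)]$.

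1. For $\delta\le1/(2\phi)$, any $k$ given losses sum to at most $\delta$ with probability exactly $(2\phi\delta)^k/k!$.

2. Let $k:=\lfloor\sqrt{n\phi\delta}\rfloor\le n$. The $k$ smallest losses have expected sum $k(k+1)/(4\phi(n+1))\le\delta/2$. With probability at least $1/2$, all $2^k$ settings of these variables are therefore $\delta$-optimal.

3. Let the filter fail exactly when accuracy requires it, and let it remove nothing otherwise. Suppose that a run returns $x^*$ without evaluating some $x\ne x^*$ with $P(x)>P^*-\delta$. Increase $g(x)$ by $\delta$. All answers of the filter remain correct and accurate for the modified objective. The same run is therefore possible, but its output is no longer optimal.

   Hence every such $x$ must be evaluated. Almost surely, no vector has profit exactly $P^*-\delta$, so there are $N(\delta)-1$ of them. □

## 5 Filtering with Arbitrary Approximation Algorithms

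The filters in [20] were obtained by adapting particular approximation schemes. A general construction faces an obstacle: the search fixes variables, and an approximation algorithm need not respect these decisions. It may even be NP-hard to tell whether a partial assignment has a feasible extension.

Theorem 1 removes this obstacle, because it allows any $g$ that does not depend on the profits. We soften the constraint so that the best value in a subtree becomes an instance of the original problem.

**Theorem 4.** *Let $\emptyset\ne S\subseteq\{0,1\}^n$ be given by a membership test. Let $A$ be an algorithm that, for every $c\in[0,1]^n$, returns some $y\in S$ with $c^Ty\ge\max_{x\in S}c^Tx-\delta$, where $\delta>0$. For $\phi$-perturbed profits, an always-correct algorithm maximizes $p^Tx$ over $S$ with an expected number of*
$$O\big(n^2e^{2\sqrt{2n\phi\delta}}+\log(2+n/\delta)\big)$$
*calls to $A$ and membership tests.*

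*Proof.* Identify binary vectors with sets, and define on the whole cube
$$g(z):=-\min_{y\in S}|z\setminus y|.$$
We have $g=0$ on $S$. Since all profits lie in $[0,1]$, we also have $p^Tz-|z\setminus y|\le p^Ty$ for all $z,y$. Hence $P=g+p^Tz$ has maximum $P^*=\max_{y\in S}p^Ty$, and this maximum is attained in $S$.

- **The filter:** Consider domains $D'$ in which the variables in $F_0$ are fixed to 0, those in $F_1$ are fixed to 1, and the others are free. Set $c_i:=0$ on $F_0$, $c_i:=1$ on $F_1$, and $c_i:=p_i$ otherwise.

  For a given $y\in S$, variable $i$ contributes $z_i(p_i-1+y_i)$ to $p^Tz-|z\setminus y|$. If $i$ is free, the best choice of $z_i$ makes this contribution $p_iy_i$. Exchanging the two maximizations yields
  $$M:=\max_{z\in D'}P(z)=\sum_{i\in F_1}(p_i-1)+\max_{y\in S}c^Ty.$$
  One call to $A$ gives a number $V$ with $M-\delta\le V\le M$. We fail if $V+\delta\le B$ and otherwise leave the domains unchanged.

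- **Correctness:** If $M>B$, then $V+\delta>B$, and the filter does not fail.

- **Accuracy:** If $M\le B-\delta$, then $V+\delta\le B$, and the filter fails.

Now run Algorithm 1. Since an optimum lies in $S$, we may discard all leaves that fail the membership test. The other leaves have value $p^Tz$, so $g$ never has to be computed. Theorem 2 gives the bound. □

A $(1-\epsilon)$-approximation algorithm satisfies the hypothesis with $\delta=\epsilon n$. Below, $|I|$ denotes the length of the description of $S$, and we assume $|I|\ge n$.

**Corollary 1.** *Consider a binary maximization problem with a linear objective and a polynomial time feasibility test. Suppose that it has a deterministic approximation scheme for nonnegative profits. For known $\phi$, instances with $\phi$-perturbed profits can be solved exactly in the following expected times.*

| Time of the approximation scheme | Expected time of the exact algorithm |
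|---|---|
| polynomial for each fixed $\epsilon$ | $2^{\gamma n}\operatorname{poly}(\lvert I\rvert)$ for all fixed $\phi$ and $\gamma>0$ |
| $2^{O(\epsilon^{-a})}\operatorname{poly}(\lvert I\rvert)$, for a fixed $a>0$ | $2^{O((n^2\phi)^{a/(2a+1)})}\operatorname{poly}(\lvert I\rvert)$ |
| $\operatorname{poly}(\lvert I\rvert,1/\epsilon)$ | $\operatorname{poly}(\lvert I\rvert,\phi)$ |

*Proof.* Apply Theorem 4 with $\epsilon=\Theta(\gamma^2/\phi)$, $\epsilon=(n^2\phi)^{-1/(2a+1)}$, and $\epsilon=1/(n^2\phi)$, respectively. □

The last row recovers the expected polynomial time bound of [19]. The first two rows also apply to strongly NP-hard problems. Theorem 4 has a converse as well: on the exponential scale, approximation and perturbed exact optimization have the same complexity.

**Corollary 2.** *For a binary maximization problem with a linear objective and a polynomial time feasibility test, and for every $s\ge0$, the following are equivalent. Algorithms may be randomized and must succeed with probability at least $2/3$.*

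1. *For all fixed $\epsilon,\gamma>0$, arbitrary profits in $[0,1]$ can be optimized to within additive error $\epsilon n$ in time $2^{(s+\gamma)n}\operatorname{poly}(|I|)$.*
2. *For all fixed $\phi\ge1$ and $\gamma>0$, $\phi$-perturbed profits can be optimized exactly in time $2^{(s+\gamma)n}\operatorname{poly}(|I|)$.*

*Proof.* Assume 1. Choose $\epsilon$ with $e^{2\sqrt{2\epsilon\phi}}\le2^{\gamma/2}$, and take the approximation algorithm for $\epsilon$ and $\gamma/2$. Keeping the best feasible answer from $O(n)$ runs reduces its failure probability to $4^{-n}$ times any desired constant. Algorithm 1 makes at most $O(n2^n)$ calls, so all of them succeed with probability at least $9/10$. Apply Theorem 4, and stop after ten times the resulting bound on the expected time.

Assume 2, and choose $j$ with $2^{-j}\le\epsilon$. In each profit, replace all binary digits after the $j$-th by fair coins, writing 1 as $0.11\ldots$. The new profits are $2^j$-perturbed, and each differs from the old one by at most $\epsilon$. Their optimum therefore loses at most $\epsilon n$ under the old profits. □

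## 6 Systems of Knapsack Constraints

We now consider $d$ Knapsack Constraints with a common objective:
$$S=\Big\{x\in D\;\Big|\;\sum_{i\le n}w_{li}x_i\le C_l\ \text{ for all }1\le l\le d\Big\}.$$
Weights and capacities are nonnegative integers, written in binary and chosen by the adversary. Only the profits are perturbed. For binary variables and $d=1$, the problem takes expected polynomial time [2]. We determine what happens from $d=2$ onwards.

### 6.1 Filtering with Linear Programming

We split domains into intervals. The filter solves the linear relaxation over the current intervals, and it fails if the relaxation is infeasible or has value at most $B$.

- **Correctness:** Every feasible solution is feasible for the relaxation.
- **Accuracy $d$:** At an optimal vertex, at most $d$ variables lie strictly between their bounds. Rounding them down preserves feasibility and loses at most $d$. Hence a relaxation value above $B$ implies a feasible solution with profit above $B-d$.

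With Theorem 2, we have shown:

**Theorem 5.** *For $d$ Knapsack Constraints with arbitrary nonnegative integer weights and $\phi$-perturbed profits, an optimum can be found in expected time*
$$e^{2\sqrt{2Ud\phi}}\operatorname{poly}(|I|,U).$$
*Given the optimal value, branch-and-bound with linear programming bounds proves optimality with at most $2Ue^{2\sqrt{2Ud\phi}}+1$ nodes in expectation, under every rule for branching on variables.*

### 6.2 A Matching Lower Bound

Theorem 3 does not exclude faster algorithms that exploit the knapsack structure. To exclude them, we use two standard hypotheses. Both concern 3-CNF formulas with $m$ clauses in which every variable occurs at most $R$ times, for some constant $R$.

- **ETH** [12]: For some $\eta>0$, no randomized algorithm decides satisfiability in time $O(2^{\eta m})$.
- **Gap-ETH** [8, 14]: For some $\eta,\gamma>0$, no randomized algorithm running in time $O(2^{\eta m})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses.

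The restriction to bounded occurrence is without loss of generality, by sparsification [12] and the usual replacement of variables by expanders.

**Theorem 6.** *Let $d=d(n)\ge2$ and $\phi=\phi(n)\ge1$ be integers computable in time polynomial in $n$. Suppose that, for all large $n$,*
$$d(n)\phi(n)\le n\qquad\text{and}\qquad d(n+1)\phi(n+1)\le4\,d(n)\phi(n).$$
*Assume ETH if $d$ is constant, and Gap-ETH otherwise. Then, for some $\eta'>0$, no randomized algorithm running in time $2^{\eta'\sqrt{nd\phi}}\operatorname{poly}(|I|)$ finds an optimum with probability at least $2/3$ for all systems of $d$ Knapsack Constraints on $n$ binary variables with $\phi$-perturbed profits.*

The proof combines known gadgets: the reduction to three-dimensional matching [11] in a gap-preserving form (compare [18]), the encoding of an equation by two inequalities [13], and the packing of many conditions into few dimensions (compare [9]). We then replicate items to suppress the noise.

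*Proof.* We start from a formula with $m$ clauses.

- **Triples:** For a variable with $o$ occurrences, create inner elements $a_j,b_j$ and tips $t_j,f_j$, where $j$ ranges over its occurrences modulo $o$. Add the *true* triples $\{a_j,b_j,f_j\}$ and the *false* triples $\{b_j,a_{j+1},t_j\}$.

  For each clause, create two elements $e,e'$. For each of its literals, add $\{e,e',t_j\}$ if the literal is positive and $\{e,e',f_j\}$ otherwise, using the tips of that occurrence.

  Take three disjoint copies of this system, and add for each tip the triple of its three copies. The universe $W$ has $3q$ elements with $m\le q\le14m$, and there are at most $33m$ triples. A satisfying assignment gives an exact cover: use it in all three copies, and cover the remaining tips by their own triples.

  Conversely, take any multiset of triples. Call a clause *intact* if, in the first copy, its element $e$ and all elements of its variables are covered exactly once. Each variable of an intact clause then uses exactly its true triples or exactly its false triples. This defines its truth value. The triple covering $e$ uses a tip that the variable leaves free, so the clause is satisfied. An element that is not covered exactly once prevents at most $R$ clauses from being intact.

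- **Constraints:** Under ETH, put $k:=1$. Under Gap-ETH, put $k:=\min\{\lfloor d/2\rfloor,m\}$. Partition $W$ into $k$ nonempty parts of size at most $84m/k$.

  Each item will be a replica of a triple. For a part of size $h$, number its elements $0,\dots,h-1$. Let $\nu_i$ be the number of these elements in item $i$, and let $v_i$ be the sum of $2^j$ over their numbers $j$. Impose
  $$\sum_iv_ix_i\le2^h-1,\qquad\sum_i(2^h\nu_i-v_i)x_i\le2^hh-(2^h-1).\tag{2}$$
  All weights are nonnegative and have $O(m)$ bits. The other $d-2k$ constraints have zero weights. Every exact cover is feasible and has $q$ items.

  Adding the inequalities in (2) gives $\sum_i\nu_ix_i\le h$. Call the part *deficient* if this inequality is strict. If it is not deficient, both inequalities in (2) are tight, so $h$ powers of two sum to $2^h-1$. These powers are distinct, since merging equal powers would otherwise produce a binary representation with fewer than $h$ ones. Thus each element of the part is covered exactly once.

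  For a no-instance of the formula, every feasible solution therefore has at least $G$ deficient parts. Here $G:=1$ under ETH and $G:=\gamma k/(84R)$ under Gap-ETH. Counting covered elements with multiplicity shows that the solution has at most $q-G/3$ items.

- **Number of items:** Write $Q(n):=\sqrt{nd\phi}$, so that $\sqrt n\le Q(n)\le n$ for large $n$. For a small constant $\kappa\le1/33$, let $n$ be the least integer with $m\le\kappa Q(n)$. Then $n=O(m^2)$, and the regularity assumption gives $Q(n)=O(m)$.

  We claim that $\kappa$ can be chosen such that
  $$\frac{924\,m^2}{n\phi}\le\frac G{30}.\tag{3}$$
  Indeed, $m^2/(n\phi)\le\kappa^2d$, which suffices for constant $d$. We also have $m^2/(n\phi)\le\kappa m$. Under Gap-ETH, the two estimates together give $m^2/(n\phi)\le\kappa k$, which again suffices.

  Create $r:=\lfloor n/(33m)\rfloor\ge1$ replicas of every triple. Pad to $n$ items with items that exceed the first capacity.

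- **Profits:** Let $\phi'$ be the power of two with $\phi/2<\phi'\le\phi$. Draw all profits uniformly from $[1-1/\phi',1]$. Their digits can be generated on demand by coin tosses.

  The best replica of a triple falls short of profit 1 by an expected amount of $1/(\phi'(r+1))\le66m/(n\phi)$. If the formula is satisfiable, fix an exact cover and take the best replica of each of its $q\le14m$ triples. By (3), the expected total shortfall is at most $G/30$. With probability at least $9/10$, we thus have $P^*>q-G/3$. In this event, every optimal solution has more than $q-G/3$ items.

Run the supposed algorithm, and accept if it returns a feasible solution with more than $q-G/3$ items. A no-instance is never accepted. A satisfiable formula is accepted with probability at least $2/3-1/10>1/2$, which can be amplified by repetition. The total time is $2^{O(\eta'm)}\operatorname{poly}(m)$. For sufficiently small $\eta'$, this contradicts the hypothesis. □

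For example, take two Knapsack Constraints with adversarial weights and profits drawn uniformly from $[0,1]$. Under ETH, the complexity is $2^{\Theta(\sqrt n)}$ up to polynomial factors. Thus no stronger form of inference improves the order of the exponent that linear programming bounds and search already achieve.

## 7 Conclusion and Future Work

For independent profits with densities at most $\phi$, a filter of accuracy $\delta$ on $n$ binary variables leaves an expected search of size at most $e^{2\sqrt{2n\phi\delta}}$, up to polynomial factors. The bound does not depend on the feasible set or on the branching rule. It turns approximation algorithms for problems with efficient feasibility tests into exact algorithms. Under the hypotheses of Theorem 6, it also gives the right order of the exponent for systems of Knapsack Constraints.

Three questions remain open. Our proof needs the randomness to lie in the objective, and we do not know whether a similar law holds for perturbed weights and adversarial profits. Theorems 5 and 6 leave the constant in the exponent undetermined. Finally, we have not run experiments, so it remains to be seen whether the logarithm of the tree size also scales with $\sqrt\epsilon$ on practical instances.
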